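# On the Role of the Value Head in Learning Turn-based Zero-sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of the Explore-Improve-Supervise (EIS) method by Shah, Somani, Xie and Xu (2020) assumes that both the optimal value function and the optimal Boltzmann policy are Lipschitz. We ask what can be learned when only the policy is, in the sense that its logits are Lipschitz. Let $d$ be the dimension of the state space and $H$ the effective horizon. A variant of EIS that stores no value function finds an $\varepsilon$-optimal policy with $e^{\widetilde O(H)}\,\widetilde O(\varepsilon^{-(d+2)})$ samples, so the optimal nonparametric rate survives. Our main result is that the exponential factor, which is only polynomial when the value is Lipschitz, cannot be avoided. For small $\varepsilon$, every algorithm needs $e^{\Omega(H)}\varepsilon^{-(d+2)}$ samples, and $e^{\Omega(\sqrt H)}\varepsilon^{-(d+2)}$ even if transitions are deterministic. Moreover, any guarantee of the form $\mathrm{poly}(H)\,\varepsilon^{-p}$ for stochastic games must have $p\ge 2^{d/3}$. The lower bounds hold with two actions and known transitions.

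## 1 Introduction

AlphaGo Zero (Silver et al., 2017) trains a network with two heads. One predicts the value of a position, and the other predicts a distribution over moves. Shah et al. (2020) abstract this design into the EIS method and analyze it with one smoothness assumption per head: the optimal value function is Lipschitz (their A2), and so is the optimal Boltzmann policy (their A3).

Only the second head is needed to play. Its assumption also seems strong, because the Boltzmann policy records exactly how much each move loses against the best one. And it is unaffected by potential-based reward shaping (Ng et al., 1999), which preserves optimal play but can make the value function arbitrarily rough. This raises a natural question: if the Boltzmann policy is smooth, what is the value head for?

**Our Contributions.** We show that smoothness of the value is irrelevant to the rate in $\varepsilon$ and decisive for the dependence on the horizon $H=1/(1-\gamma)$. When both heads are smooth, standard state aggregation uses $H^{O(d)}\widetilde O(\varepsilon^{-(d+2)})$ samples. When only the policy is smooth, we prove the following.

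1. EIS without a value head uses $e^{O(H\log^2H)}\widetilde O(\varepsilon^{-(d+2)})$ samples, for a fixed dimension and number of actions (Theorem 2).
2. In every dimension, including $d=1$, the factor in front of $\varepsilon^{-(d+2)}$ must be $e^{\Omega(H)}$. For deterministic games it must be $e^{\Omega(\sqrt H)}$ (Theorem 3).
3. An algorithm with subexponential dependence on $H$ must raise the exponent of $1/\varepsilon$ strictly above $d+2$, and to at least $2^{d/3}$ (Theorem 4). In dimension 31, for example, the exponent goes from 33 to more than 2800. For $d=1$ we show that a finite exponent is attainable (Proposition 5).

**Related Work.** For smooth Markov decision processes (MDPs), nearest-neighbor methods reach rates close to that of nonparametric regression with polynomial dependence on $H$ (Shah and Xie, 2018; Zhao and Lai, 2023). Like earlier aggregation methods (Gordon, 1995; Tsitsiklis and Van Roy, 1996), they generalize values across states.

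Classification-based policy iteration replaces the value function by rollouts (Lagoudakis and Parr, 2003; Dimitrakakis and Lagoudakis, 2008; Lazaric et al., 2016). Its guarantees involve the regularity or approximability of the intermediate policies. We assume nothing about those policies.

On the negative side, knowing a small class that contains an optimal policy does not rule out exponential sample complexity (Du et al., 2020; Jia et al., 2023; Krishnamurthy et al., 2025). Neither does linearity of the optimal values (Weisz et al., 2021, 2022).

**Comparison with Prior Work.** Shah et al. (2020) obtain $\widetilde O(\varepsilon^{-(d+4)})$ for deterministic games under both assumptions. Their lower bound $\widetilde\Omega(\varepsilon^{-(d+2)})$ takes $\gamma=0$, so it says nothing about the horizon. They also estimate the value uniformly over states, whereas we return only a policy.

The closest lower bound we know is that of Krishnamurthy et al. (2025), who separate policy learning from value learning with a simulator. There the prior knowledge concerns which action is best. Here the numerical loss of every action is constrained at every state, in a fixed dimension. An ordinary combination lock then gives nothing beyond the regression rate, as Section 4 explains.

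Several of our tools are borrowed. The upper bound combines sparse sampling (Kearns et al., 2002) with lookahead policy iteration (Efroni et al., 2018; Winnicki and Srikant, 2023). A hidden word guessed in rounds of shrinking value appears in Weisz et al. (2022). Our claim-and-dispute step is in the style of refereed games (Feige and Kilian, 1997). Polynomial fingerprints (Schwartz, 1980) and restriction to random lines (Beaver and Feigenbaum, 1990) are classical. What is new is their use to build games with far more possible secrets than large action gaps.

**Organization.** Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 isolates the properties that make a game hard. Section 5 states the main results, and Section 6 provides concrete hard instances. Proofs are in the appendices.

## 2 Two-Player Markov Games and the Boltzmann Policy

### 2.1 The Model

The state space is a known compact set $\mathcal S\subseteq[0,1]^d$ with the $\ell_\infty$ metric. It is partitioned into the states of the maximizer P1, where $\sigma(s)=1$, and those of the minimizer P2, where $\sigma(s)=-1$. A player may move several times in a row. There are $A\ge2$ actions, rewards are random with values in $[-1,1]$, and $H=1/(1-\gamma)\ge2$. All objects are Borel measurable.

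One *sample* is a call to a simulator, which returns an independent reward and next state for any chosen pair $(s,a)$. Transitions may be stochastic. We treat deterministic games, the main focus of Shah et al. (2020), as a separate case.

Write $\operatorname{opt}$ for $\max$ at states of P1 and $\min$ at states of P2. The equilibrium values are the unique bounded solution of
$$Q^*(s,a)=\mathbb E[r(s,a)+\gamma V^*(s')],\qquad V^*(s)=\operatorname{opt}_aQ^*(s,a).$$
For a stationary policy $\pi=(\pi_1,\pi_2)$, let $V^\pi$ and $Q^\pi$ be its value functions. We call $\pi$ *$\varepsilon$-optimal* if $V^{\pi_1,\pi_2'}\ge V^*-\varepsilon$ and $V^{\pi_1',\pi_2}\le V^*+\varepsilon$ at all states, for all $\pi_1',\pi_2'$.

### 2.2 Smoothness of the Policy

The *action gap* is $G^*(s,a)=\sigma(s)\big(V^*(s)-Q^*(s,a)\big)\in[0,2H]$. The optimal Boltzmann policy at temperature $\tau$ is $P^*_\tau(a|s)\propto e^{-G^*(s,a)/\tau}$.

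**Assumption 1.** For every action $a$, the function $G^*(\cdot,a)$ is 1-Lipschitz.

This implies A3 at every temperature, with constant $1/(2\tau)$. Conversely, A3 at a single temperature makes $G^*$ Lipschitz, because
$$G^*(s,a)=\tau\log\frac{\max_bP^*_\tau(b|s)}{P^*_\tau(a|s)},\qquad P^*_\tau\ge e^{-2H/\tau}/A.$$
A Lipschitz constant other than 1 only changes the mesh of the grids in our algorithms.

Let $N(d,H,\varepsilon)$ be the smallest sample budget with which some algorithm returns an $\varepsilon$-optimal policy, with probability at least $3/4$, in every two-action game satisfying Assumption 1. Define $N_{\rm det}$ in the same way for deterministic transitions.

## 3 EIS without a Value Head

Suppose the current policy $\pi$ is deterministic and satisfies $G^*(s,\pi(s))\le\Delta$ everywhere. Set
$$B=Q^\pi-V^\pi,\qquad Y=Q^*-V^\pi,\qquad U=V^*-V^\pi .$$
Then $|U|\le H\Delta$ (Appendix A), and
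$$Y(s,a)=B(s,a)+\gamma\,\mathbb E\,U(s'),\qquad U(s)=\operatorname{opt}_aY(s,a).\tag{1}$$
Rollouts estimate $B$. Since $U$ is already of order $\Delta$, a search tree whose size does not depend on $\Delta$ solves (1) to within a fraction of $\Delta$.

**Improvement Module.** Put $h_0=\lceil H\log(16H)\rceil$ and $\omega=\lceil(AH)^{C_0}\rceil$, where $C_0$ is a large absolute constant. For deterministic games take $\omega=1$. Let $\hat U_0=0$. For $h\ge1$, draw next states $s_1',\dots,s_\omega'$ from $(s,a)$ and compute
$$\hat Y_h(s,a)=\hat B(s,a)+\frac\gamma\omega\sum_{i=1}^\omega\hat U_{h-1}(s_i'),\qquad \hat U_h(s)=\operatorname{opt}_a\hat Y_h(s,a).$$
Here $\hat B$ is a fresh rollout estimate of accuracy $\Delta/(32H)$. Let $\hat Y$ be the coordinatewise median of independent copies of $\hat Y_{h_0}$. The module returns $\hat G(s,a)=|\operatorname{opt}_b\hat Y(s,b)-\hat Y(s,a)|$.

**Algorithm 1.** Start with any deterministic $\pi$ and with $\Delta=2H$. While $\Delta>\varepsilon/H$, do the following.

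1. *Explore.* Partition the cube into $\lceil4/\Delta\rceil^d$ equal cells, and pick one state in each cell that meets $\mathcal S$.
2. *Improve.* Run the improvement module at each chosen state.
3. *Supervise.* Extend $\hat G$ as a constant on each cell. Let $\pi(s)$ be an action with $\hat G(s,\pi(s))=0$, and halve $\Delta$.

## 4 Properties of Hard Instances

Our hard games hide a *key* $\theta\in\Theta=\{0,1\}^n$. We describe them by writing the value of each state as a function of the key. A *literal* is one of the $2n$ functions $\ell(\theta)=\mathbf 1[\theta_i=a]$.

**Definition 1.** A *board* consists of one finite rooted tree for each literal. Every node $v$ carries a function $W_v:\Theta\to[-2,2]$, and each root carries its literal. Each node is of one of four types.

- A *Max* or *Min node* has children $v0,v1$, and $W_v$ is the pointwise maximum or minimum of $W_{v0}$ and $W_{v1}$. Its *gap* is the function $W_{v1}-W_{v0}$.
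- At a *chance node*, $W_v$ is a fixed convex combination of the functions at its children.
- A *prize node* has one child $u$, and $W_v=W_u+\alpha_v\mathbf 1[\theta=x_v]$ for some $x_v\in\Theta$ and $\alpha_v\in[0,1]$.
- A *leaf* carries $c_v+w_v\ell_v$, where $c_v$ is a constant, $\ell_v$ is a literal and $w_v\ge0$ is its *stake*.

The *volume* of the board in dimension $d$ is
$$\sum_g\|g\|_\infty^d+2n\cdot\#\{\text{distinct stakes}\},$$
where the sum is over the *distinct* gap functions.

In the game built from a board, a leaf can send play back to a root, and only prize nodes reveal anything about the key. Each prize concerns one key out of $2^n$. Nodes with the same gap can be placed close together even if their values differ, so the volume measures how much of the cube the game occupies.

The relevant quantity is therefore the ratio of $2^n$ to the volume. An ordinary combination lock has a different gap for each prefix of the key, so its ratio is bounded. We need a ratio that grows rapidly with the depth.

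## 5 Main Results: Sample Complexity and Lower Bounds

### 5.1 Sample Complexity

**Theorem 2.** Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy and an estimate with $\|\hat G-G^*\|_\infty\le\varepsilon/H$. For an absolute constant $C$, it uses at most
$$(AH)^{CH\log H}\Big(\frac{CH}{\varepsilon}\Big)^{d+2}\log^2\frac{2}{\varepsilon\delta}$$
samples. For deterministic games, the first factor can be replaced by $A^{CH\log H}$.

### 5.2 The Price of Removing the Value Head

**Theorem 3.** For every $d\ge1$ there is $H_0$ such that, for all $H\ge H_0$ and $\varepsilon\le2^{-H/d}$,
$$N(d,H,\varepsilon)\ge2^{H/400}\,\varepsilon^{-(d+2)},\qquad N_{\rm det}(d,H,\varepsilon)\ge2^{\sqrt H/6}\,\varepsilon^{-(d+2)}.$$

For fixed $d$ and small $\varepsilon$, Theorems 2 and 3 give
$$N(d,H,\varepsilon)=e^{\widetilde\Theta(H)}\,\varepsilon^{-(d+2)}$$
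up to logarithms of $1/\varepsilon$. One might hope to remove the exponential factor by accepting a slightly worse rate, or by asking only for moderate accuracy. The next theorem limits both options.

**Theorem 4.**

(a) Fix $d\ge1$, and put
$$k=\max\{2,\lfloor(d-1)/3\rfloor\},\qquad p_d=2+\frac{2^k}{k+1}\,d .$$
There is a constant $C_d$ such that, as $\varepsilon\to0$,
$$N(d,H,\varepsilon)\ge\varepsilon^{-p_d+o(1)}\qquad\text{for all }H\ge C_d\log(1/\varepsilon).$$
Hence any upper bound of the form $e^{o(H)}\varepsilon^{-p}$ has $p\ge p_d$. In particular, $p>d+2$ and $p\ge2^{d/3}$.

(b) For all large $H$ and $d=\lfloor3\log_2H\rfloor$, we have $N(d,H,1/H)\ge2^{\sqrt H}$.

In the setting of (b), a Lipschitz value function would bring the cost down to $H^{O(\log H)}$. On the line, the trade described in (a) is possible.

**Proposition 5.** If $d=1$ and Assumption 1 holds, then $\mathrm{poly}(A,H,1/\varepsilon,\log(1/\delta))$ samples suffice to find an $\varepsilon$-optimal policy with probability at least $1-\delta$.

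### 5.3 A Generic Lower Bound

Theorems 3 and 4 follow from a single reduction.

**Proposition 6.** Suppose a board on $n$ bits has depth at most $D\ge1$, volume at most $\mathcal V$, and stakes at most $\kappa\in[\frac12,1)$. If $H\ge(D+1)/(1-\kappa)$, then
$$N(d,H,\varepsilon)\ge\frac{2^{n-16}}{\varepsilon^2}\left\lfloor\frac{(72\varepsilon)^{-d}}{6D\mathcal V}\right\rfloor .$$
This holds even when the transitions are known. If the board has no chance nodes, the same bound holds for $N_{\rm det}$.

## 6 Implementation: Two Concrete Boards

Both boards follow the same plan. P1 spells a guess $x$ of the key and earns partial credit for correct blocks. A prize node removes the peak of the value at $\theta=x$, which shrinks its range. The remainder is split exactly into pieces, each of which is either small or depends on little information about $x$. A debate between the players then reduces the pieces to literals.

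The first board splits the remainder using polynomial fingerprints. The error of each fingerprint is corrected by a finer one over a larger field.

**Proposition 7.** Let $k\ge2$ and $0\le J\le k$. Put $K=2^k$, and let $q=2^m\ge\max\{4K,8k(J+1)\}$. Set $q_j=q^{2^j}$ and $w_j=4k(J+1)/q_j$. There is a board on $n=Km$ bits with depth at most $3n+2$, stakes at most $1-\frac1{4K}$, and volume at most
$$13n^2\Big(Kq^{k+1}+\sum_{j<J}q_j^{3k+1}w_j^d+q^Kw_J^d\Big).$$

Without chance moves we cannot average over fingerprints. The second board uses a short telescoping sum instead.

**Proposition 8.** For every $m\ge10$ there is a board on $n=m(m+2)$ bits with no chance nodes, depth less than $7m^2$ and stakes at most $\frac34$. Its volume is at most $m^{O(1)}2^{n-m}$ in every dimension $d\ge1$.

## 7 Conclusion

A smooth Boltzmann policy is enough to learn a turn-based game at the rate of nonparametric regression. Smoothness of the value reduces the factor in front of that rate from exponential to polynomial in the horizon, and no algorithm achieves this without it.

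Two questions remain open. For deterministic games, we have only placed the factor between $e^{\Omega(\sqrt H)}$ and $e^{O(H\log H)}$. For fixed $d\ge2$, we do not know whether any bound polynomial in both $H$ and $1/\varepsilon$ holds.

# Appendices

## A Preliminary Facts

Telescoping the Bellman equation gives, for every policy $\pi$,
$$V^\pi(s)=V^*(s)-\mathbb E^\pi\sum_{t\ge0}\gamma^t\sigma(s_t)G^*(s_t,a_t).\tag{2}$$
We use two consequences.

**(F1)** If $G^*(s,\pi(s))\le\Delta$ for all $s$, then $\|V^\pi-V^*\|_\infty\le H\Delta$ and $\pi$ is $H\Delta$-optimal.

**(F2)** If $\pi$ is $\varepsilon$-optimal, then $\sum_a\pi(a|s)G^*(s,a)\le\varepsilon$ at every state of P1. To see this, let P2 play optimally in (2).

**Schwartz–Zippel lemma.** A nonzero polynomial of total degree at most $k$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $k/|\mathbb F|$.

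**The benchmark with both heads.** We recall the standard argument. Suppose $V^*$ is also 1-Lipschitz. Take a net of radius $h$, draw $\widetilde O(H^2/h^2)$ samples per action at each net point, and round next states to the net. With high probability, the empirical backup of $V^*$ is within $2h$ of $Q^*$. By contraction, the action values of the empirical game are within $2Hh$ of $Q^*$. Extended by nearest neighbors, its greedy policy has gaps at most $5Hh$. By (F1), $h=\varepsilon/(5H^2)$ suffices, for a total of $A\,H^{O(d)}\widetilde O(\varepsilon^{-(d+2)})$ samples.

## B Proof of Theorem 2

Assume $G^*(s,\pi(s))\le\Delta$ everywhere, and put $\eta=\Delta/(32H)$. One search tree contains at most $2(A\omega)^{h_0}$ state-action pairs. Call the tree *good* if, at each of them,
$$|\hat B-B|\le\eta\qquad\text{and}\qquad\Big|\frac1\omega\sum_iU(s_i')-\mathbb E\,U(s')\Big|\le\eta .$$

In deterministic games the second condition always holds. Otherwise, since $|U|\le H\Delta$, Hoeffding's inequality bounds its failure probability by $2\exp(-\omega/(2048H^4))$. For $C_0$ large, these probabilities sum to at most $1/8$ over the tree.

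For the first condition, estimate $Q^\pi$ and $V^\pi$ from $O(H^2\eta^{-2}h_0\log(A\omega))$ rollouts of length $\lceil H\log(4H/\eta)\rceil$. The truncation bias of each estimate is at most $\eta/4$, and Hoeffding's inequality again gives total failure probability at most $1/8$. So a tree is good with probability at least $3/4$.

On a good tree, (1) and induction on $h$ show that the errors of $\hat Y_h$ and $\hat U_h$ are at most $\epsilon_h$, where $\epsilon_0=H\Delta$ and $\epsilon_h=2\eta+\gamma\epsilon_{h-1}$. Thus
$$\epsilon_{h_0}\le2H\eta+\gamma^{h_0}H\Delta\le\Delta/8 .$$
Taking medians over $O(d\log(H/\varepsilon)+\log(1/\delta))$ trees, this accuracy holds in all calls of the algorithm with probability at least $1-\delta$.

Since $G^*(s,a)=|\operatorname{opt}_bY(s,b)-Y(s,a)|$, the error of $\hat G$ is at most $\Delta/4$ at the chosen states. By Assumption 1 it is at most $\Delta/2$ everywhere. The new policy therefore has gaps at most $\Delta/2$, which maintains the hypothesis. At termination, (F1) gives $\varepsilon$-optimality.

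One tree costs $(A\omega)^{h_0}\,\mathrm{poly}(H,\log A)\,\Delta^{-2}\log(2/\varepsilon)$ samples. Each iteration has at most $(5H/\varepsilon)^d$ cells, and the sum of $\Delta^{-2}$ over the iterations is $O(H^2/\varepsilon^2)$. Multiplying these by the number of trees per call gives both bounds. ∎

## C Proof of Proposition 6

Let $M$ be the integer part in the statement. We may assume $M\ge1$. Put $\lambda=6\varepsilon$, so that $\lambda\le1/12$. The condition on $H$ gives $\gamma^{D+1}\ge\kappa\ge\frac12$.

**Step 1. The game for a key $\theta$.** The states are the nodes of the board, an absorbing sink, and a test state. Every reward takes values in $\{-1,1\}$ and has mean zero unless stated otherwise. Let $t$ denote the depth of node $v$.

- Max nodes belong to P1 and Min nodes to P2. Action $a$ leads to $va$.
- At a chance node, both actions lead to a random child with the given weights.
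- At a prize node, both actions lead to the child, with mean reward $\lambda\gamma^{-t}\alpha_v\mathbf 1[\theta=x_v]$.
- A leaf carrying $c+w\ell$ belongs to P2. Action 0 has mean reward $\lambda\gamma^{-t}(c+w)$ and leads to the sink. Action 1 has mean reward $\lambda\gamma^{-t}c$ and leads to the root of $\ell$.
- The test state belongs to P1. Action $a$ leads to the root of $\mathbf 1[\theta_1=a]$.

The other states belong to P1. All means have absolute value at most $4\lambda\le\frac13$. Only the rewards at prize nodes depend on $\theta$.

We claim that $V^*(v)=\lambda\gamma^{-t}W_v(\theta)$, with value zero at the sink. At internal nodes the Bellman equation is Definition 1. At a leaf, $0\le w\le\kappa\le\gamma^{t+1}$ gives
$$\min\{\gamma^{-t}(c+w),\ \gamma^{-t}c+\gamma\ell(\theta)\}=\gamma^{-t}\big(c+w\ell(\theta)\big).$$
Uniqueness of the solution proves the claim.

At the test state, the action $1-\theta_1$ has gap $\gamma\lambda\ge3\varepsilon$. By (F2), an $\varepsilon$-optimal policy plays $\theta_1$ there with probability at least $\frac23$.

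**Step 2. Placement in the cube.** Divide the states into classes, and give each class a radius $\rho$.

- Max or Min nodes with the same owner, depth and nonzero gap $g$ form a class, with $\rho=2\lambda\|g\|_\infty$.
- Leaves with the same depth, stake and literal form a class, with $\rho=2\lambda$.
- The test state is one class, and all remaining states, at which $G^*=0$, form another. Both have $\rho=2\lambda$.

For every key and action, $G^*(\cdot,a)$ is constant on each class and lies in $[0,\rho]$ there.

Assign to each class a cube whose side is a power of two in $[3\rho,6\rho)$. The total volume of these cubes is at most
$$(12\lambda)^d\big(2(D+1)\mathcal V+2\big)\le(72\varepsilon)^d\,6D\mathcal V\le1/M .$$
Take $M$ disjoint copies of the game, each with its own key. Dyadic cubes of total volume at most 1 can be packed into $[0,1]^d$ by placing them in decreasing order of size. Put the states of each class at distinct points in the middle third of its cube.

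States in different classes, with radii $\rho$ and $\rho'$, are then at distance at least $\max\{\rho,\rho'\}$. So Assumption 1 holds for every choice of the keys, and the placement does not depend on them.

**Step 3. Counting samples.** Suppose an algorithm with budget $N$ succeeds with probability at least $\frac34$. Draw the keys independently and uniformly. Some copy receives at most $N/M$ queries in expectation. Stop the algorithm if it attempts more than $8N/M$ queries to that copy. By Markov's inequality and Step 1, the stopped run identifies the first bit of this copy's key with probability at least $\frac58$.

Let $\mathbb P_\theta$ be the law of the stopped run when this key is $\theta$, treating the other keys as internal randomness. Let $\mathbb P_{\rm null}$ be the law when all prize rewards in this copy have mean zero. Under $\mathbb P_{\rm null}$, the first bit of a uniform $\theta$ is guessed with probability $\frac12$. Hence the average of $\mathrm{TV}(\mathbb P_{\rm null},\mathbb P_\theta)$ over $\theta$ is at least $\frac18$.

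The divergence between $\pm1$ variables with means $0$ and $\mu\in[0,2\lambda]$ is $-\frac12\log(1-\mu^2)\le4\lambda^2$. A query to a prize node $v$ contributes only for $\theta=x_v$, and other queries contribute nothing. By Pinsker's inequality, Jensen's inequality and the chain rule,
$$\frac1{64}\le\frac12\cdot2^{-n}\sum_\theta D_{\rm KL}(\mathbb P_{\rm null}\|\mathbb P_\theta)\le\frac12\cdot2^{-n}\cdot4\lambda^2\cdot\frac{8N}M .$$
Thus $N\ge M2^n/(1024\lambda^2)\ge M2^{n-16}\varepsilon^{-2}$. ∎

*Remark.* These games have finitely many states. With stochastic transitions they extend to $\mathcal S=[0,1]^d$. Consider a new point $s$ in the cube of a class other than the one with $G^*=0$. Give it the owner of that class. Let it imitate a fixed member with probability $\min\{1,\mathrm{dist}(s,\text{boundary})/\rho\}$ and otherwise move to the sink. All other new points move to a sink. Assumption 1 is preserved, and the new states reveal nothing about the keys.

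## D Building Blocks for Boards

Adding the same function to every node of a tree of Max and Min nodes preserves the node rules and the gaps. We may therefore apply a construction to *one summand* of $W_v$ while carrying the other summands along unchanged.

**Spelling.** If $f\ge0$, then $f=\max_af\cdot\mathbf 1[\theta_i=a]$. This is a Max node with gap $f\cdot(2\theta_i-1)$. Repeating it over the bits of a block $I$ gives a tree of depth $|I|$. Its terminal nodes carry $f\cdot\mathbf 1[\theta_I=x_I]$, where $x_I$ is the sequence of moves.

**Debate.** Let $f=\Phi(b_1,\dots,b_r)$, where the *questions* $b_i$ are Boolean functions of $\theta$ and $\Phi:\{0,1\}^r\to[c,c+w]$. For $u\in\{0,1\}^i$, call $f_u=\Phi(u,b_{i+1},\dots,b_r)$ a *position* at level $i$.

**Lemma 9.** There is a tree of Max and Min nodes, of depth $2r$, with root $f$ and all functions valued in $[c,c+w]$. Each terminal node carries a constant or a function $c+w\mathbf 1[b_i=a]$. Each position $f_u$ at a level $i<r$ contributes three gaps of norm at most $w$. These are determined by $w$, $b_{i+1}$, $f_{u0}-c$ and $f_{u1}-c$.

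*Proof.* At position $f_u$, P1 proposes an answer $a$ to the question $b=b_{i+1}$. P2 may accept it and move to $f_{ua}$, or dispute it and stop at $c+w\mathbf 1[b=a]$. This Min node carries
$$\min\{f_{ua},\ c+w\mathbf 1[b=a]\}=\begin{cases}f_u&\text{where }b=a,\\ c&\text{where }b\ne a.\end{cases}$$
The maximum over $a$ is $f_u$, as required. The three gaps are $(f_u-c)(2b-1)$ and $c+w\mathbf 1[b=a]-f_{ua}$ for $a=0,1$. Positions at level $r$ are constants. ∎

**Lemma 10.** Let $\Lambda$ be an $\mathbb F_2$-linear map on $\Theta=\mathbb F_2^n$ with at most $R$ values. Let $\Psi$ map its image into an interval $[c,c+w]$ that contains 0. For every literal $\ell$ and every $x\in\Theta$, apply Lemma 9 to $\ell(\theta)\Psi(\Lambda(\theta-x))$ with the questions $\theta_1,\dots,\theta_n$. The terminal nodes are leaves of stake $0$ or $w$. The gaps of all these trees together contribute at most $12n^2Rw^d$ to the volume.

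*Proof.* Every position at level $i$ has the form
$$\ell'(\theta)\,\Psi\big(y+\Lambda(0,\dots,0,\theta_{i+1},\dots,\theta_n)\big),$$
where $y$ lies in the image of $\Lambda$ and $\ell'$ is a literal, 0 or 1. It determines its two successors, which are its restrictions to $\theta_{i+1}=0,1$. Over all $\ell$ and $x$ there are thus at most $3n(2n+2)R\le12n^2R$ gaps. ∎

## E Proof of Proposition 7

Split the key into $K$ blocks of $m$ bits, indexed by $y\in\{0,1\}^k$. Identify each block $\mathbb F_2$-linearly with an element $\theta(y)\in\mathbb F_q$. This table extends uniquely to a multilinear polynomial in $k$ variables over $\mathbb F_q$. We write $z=\theta-x$, and we regard the fields $\mathbb F_{q_0}\subset\mathbb F_{q_1}\subset\cdots$ as nested.

**Step 1. Guess and prize.** Write the root function $\ell$ as the sum of $K$ copies of $\ell/K$, and spell block $y$ in copy $y$. After $n$ moves $x$, the node carries $\frac\ell K\sum_y\mathbf 1[z(y)=0]$. Each gap so far depends only on $\ell$, one block, and the moves made within that block. There are at most $2nKq$ such gaps, each of norm at most 1.

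Make this node a prize node with $x_v=x$ and $\alpha_v=\ell(x)/K$. Its child carries $\ell(\theta)\phi(z)$, where
$$K\phi(z)=\sum_y\mathbf 1[z(y)=0]-\mathbf 1[z=0].$$

**Step 2. From corners to random points.** For $a,b\in\mathbb F_q$, let
$$\psi(a,b)=\mathbf 1[a=0]+\mathbf 1[b=0]-\Pr_{u\in\mathbb F_q}[(1-u)a+ub=0].$$
This equals $1$ if both arguments vanish, $1-1/q$ if exactly one does, and $0$ or $-1/q$ otherwise. For $0\le i\le k$, put
$$S_i=\sum_{y\in\{0,1\}^{k-i}}\Pr_{t\in\mathbb F_q^i}[z(t,y)=0].$$
Since $z$ is affine in its $i$-th variable,
$$S_{i-1}-S_i=\sum_{y\in\{0,1\}^{k-i}}\mathbb E_{t\in\mathbb F_q^{i-1}}\,\psi\big(z(t,0,y),z(t,1,y)\big).$$
There are $K-1$ pairs $(i,y)$ with $1\le i\le k$. Write $Z_j=\Pr_{t\in\mathbb F_{q_j}^k}[z(t)=0]$, so that $S_k=Z_0$. Summing over $i$ gives
$$\sum_y\mathbf 1[z(y)=0]-Z_0=(K-1)\,\mathbb E\,\psi\big(z(t,0,y),z(t,1,y)\big),\tag{3}$$
where the pair $(i,y)$ and then $t$ are drawn uniformly. There are at most $Kq^{k-1}$ triples $(i,y,t)$. For each, the term depends on $z$ through a linear map with at most $q^2$ values.

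**Step 3. From one field to the next.** For $a,b\in\mathbb F_{q_j}^k$, let
$$\chi_{j,a,b}(z)=\Pr_{u\in\mathbb F_{q_j}}[z(a+ub)=0]-\Pr_{u\in\mathbb F_{q_{j+1}}\setminus\mathbb F_{q_j}}[z(a+ub)=0].$$
Draw $a$ and $b$ independently and uniformly. For $u\in\mathbb F_{q_j}$, the point $a+ub$ is uniform in $\mathbb F_{q_j}^k$. For the other $u$, the pair $\{1,u\}$ is a basis of $\mathbb F_{q_{j+1}}$ over $\mathbb F_{q_j}$, so the point is uniform in $\mathbb F_{q_{j+1}}^k$. Therefore
$$Z_j-Z_{j+1}=\mathbb E_{a,b}\,\chi_{j,a,b}(z).\tag{4}$$

The term $\chi_{j,a,b}$ depends only on the univariate polynomial $u\mapsto z(a+ub)$. This polynomial has degree at most $k$, depends linearly on $z$, and has at most $q_j^{k+1}$ possible coefficient vectors. If it is zero, both probabilities equal 1. Otherwise both lie in $[0,k/q_j]$. In every case $|\chi_{j,a,b}|\le k/q_j$.

Finally, the function $\zeta(z)=Z_J-\mathbf 1[z=0]$ takes values in $[0,k/q_J]$, by the Schwartz–Zippel lemma.

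**Step 4. Chance move and debate.** Equations (3) and (4) give the exact identity
$$\phi=\frac{K-1}K\,\mathbb E\,\psi+\frac1K\Big(\sum_{j<J}\mathbb E_{a,b}\,\chi_{j,a,b}+\zeta\Big).$$
So $\ell\phi$ can be made a chance node with the following children.

- With probability $1-\frac1{2K}$, it moves to a random term $\beta\ell\psi$, where $\beta=\frac{2K-2}{2K-1}$.
- For each $j<J$, with probability $\frac1{2K(J+1)}$, it moves to a random term $2(J+1)\ell\chi_{j,a,b}$.
- With probability $\frac1{2K(J+1)}$, it moves to $2(J+1)\ell\zeta$.

Finish each child using Lemma 10, with the intervals $[-\beta/q,\beta]$, $[-w_j/2,w_j/2]$ and $[-w_J/2,w_J/2]$ respectively. For $\zeta$, take $\Lambda$ to be the identity. The nonzero stakes are
$$\beta\Big(1+\frac1q\Big)\le1-\frac1{2K}+\frac1q\le1-\frac1{4K}\qquad\text{and}\qquad w_j\le\frac12 .$$
All functions take values in $[-1,1]$, and the depth is $n+2+2n$.

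By Lemma 10, the debates contribute at most
$$12n^2\Big(Kq^{k-1}\cdot q^2+\sum_{j<J}q_j^{2k}\cdot q_j^{k+1}w_j^d+q^Kw_J^d\Big)$$
to the volume. The spelling and the stakes add at most $2nKq+2n(J+3)\le n^2Kq^{k+1}$. ∎

## F Proof of Proposition 8

Split the key into $m+2$ blocks of $m$ bits. Given a guess $x$, let $e_j(\theta)$ indicate that $\theta$ and $x$ agree on block $j$. Put $E=\prod_{j\le m}e_j$.

**Step 1. Guess and prize.** From the root $\ell$, spell the first $m$ blocks to reach $\ell E$. Write this as the sum of two equal halves. Spell block $m+1$ in one half and block $m+2$ in the other. No gap depends on the guesses for both of these blocks, so there are at most $4n2^{n-m}$ gaps. The node reached carries
$$\tfrac12\ell E(e_{m+1}+e_{m+2})=FE+\tfrac12\ell(x)\mathbf 1[\theta=x],\qquad F=\tfrac12\ell\max\{e_{m+1},e_{m+2}\}.$$
Make it a prize node with child $FE$.

**Step 2. Forgetting one block at a time.** Replace the factors $e_j$ of $E$ by $e_j-\frac12$, one after another. Telescoping gives $FE=\sum_{i=1}^{m+1}f_i$, where
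$$f_i=\frac F2\prod_{j<i}\Big(e_j-\frac12\Big)\prod_{i<j\le m}e_j\quad(i\le m),\qquad f_{m+1}=F\prod_{j\le m}\Big(e_j-\frac12\Big).$$
For $i\le m$, the term $f_i$ does not depend on block $i$ of $x$.

For all Boolean values of $\ell$ and the $e_j$, the term $f_i$ lies in an interval $[c_i,c_i+w_i]$. For $i=1$ the interval is $[0,\frac14]$. The other intervals are centered at zero, with $w_i=2^{-i}$ for $2\le i\le m$ and $w_{m+1}=2^{-m}$. Hence $\sum_iw_i=\frac34$.

**Step 3. Debating the terms.** Treat the summands in order. Apply Lemma 9 to $f_i$ with the questions $\ell,e_{m+1},e_{m+2}$, followed by the other $e_j$ that occur in $f_i$. After the first three answers, each position at a given level is a fixed product multiplied by one of at most three constants. So there are at most eight positions per level.

For $i\le m$, the tree depends on one of $2n2^{n-m}$ choices of $\ell$ and of $x$ outside block $i$. For $i=m+1$ there are $2n2^n$ choices, but each gap contributes at most $2^{-md}\le2^{-m}$. The total contribution to the volume is $m^{O(1)}2^{n-m}$.

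If this debate stops at $c_i+w_i\mathbf 1[e_j=a]$, apply Lemma 9 again, with the same interval and with the bits of block $j$ as questions. The new gaps depend only on $i$, $j$, $a$, block $j$ of $x$, and the answers so far. There are $O(m^24^m)$ of them.

In every case, the summand $f_i$ ends as a constant or as $c_i+w_i\ell_i$ for some literal $\ell_i$.

**Step 4. Merging.** Once all summands are treated, the node carries $c+\sum_iw_i'\ell_i$, with $w_i'\in\{0,w_i\}$ and $c\in[-\frac14,\frac12]$. Apply Lemma 9 with the questions $\ell_1,\dots,\ell_{m+1}$ and the interval $[c,c+\frac34]$. The terminal nodes are leaves of stake $0$ or $\frac34$.

These gaps do not depend on $c$. Since $8n\le2^m$ for $m\ge10$, their number is at most
$$3\cdot(4n)^{m+1}\cdot2^{m+1}\le3\cdot2^{m(m+1)}=3\cdot2^{n-m}.$$

Throughout, gaps have norm at most 1 and functions take values in $[-\frac14,\frac54]$. The volume is therefore $m^{O(1)}2^{n-m}$. The depth is at most
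$$n+1+(m+1)(4m+6)+2(m+1)=5m^2+14m+9<7m^2.\qquad∎$$

## G Proofs of Theorems 3 and 4

For the boards of Proposition 7, the horizon condition of Proposition 6 holds whenever $H\ge24K^2m$.

**Theorem 3, stochastic games.** Take $k=2$, $J=0$ and $m=\lfloor H/384\rfloor$. Then $2^n=q^4$ and $w_0=8/q$, so $D\mathcal V=O(m^3q^3)$ for every $d\ge1$. Since $\varepsilon^{-d}\ge2^H$, the quantity inside the integer part in Proposition 6 is at least 1 for large $H$. Rounding it down loses at most a factor of 2. For some $c_d>0$ and all large $H$,
$$N\ge c_d\,2^mm^{-3}\varepsilon^{-(d+2)}\ge2^{H/400}\varepsilon^{-(d+2)}.$$

**Theorem 3, deterministic games.** Use Proposition 8 with $m=\lfloor\sqrt{H/28}\rfloor$, so that $H\ge4(D+1)$. We have $D\mathcal V\le m^{O(1)}2^{m^2+m}$, so the integer part is again positive for large $H$. As $\sqrt{28}<6$,
$$N_{\rm det}\ge c_d\,2^mm^{-O(1)}\varepsilon^{-(d+2)}\ge2^{\sqrt H/6}\varepsilon^{-(d+2)}.$$

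**Theorem 4(a).** If $d\le6$, then $k=2$ and we take $J=0$. If $d\ge7$, then $d\ge3k+1$ and we take $J=k$, so that $q_J=q^K$. In both cases Proposition 7 gives $6D\mathcal V\le C'_dm^3q^{k+1}$.

Choose the largest $m$ for which the right side is at most $(72\varepsilon)^{-d}$. Then $q=\varepsilon^{-d/(k+1)+o(1)}$ and $24K^2m\le C_d\log(1/\varepsilon)$. Proposition 6 yields
$$N\ge2^{-16}q^K\varepsilon^{-2}=\varepsilon^{-p_d+o(1)}.$$
At $H=C_d\log(1/\varepsilon)$, a bound $e^{o(H)}\varepsilon^{-p}$ equals $\varepsilon^{-p-o(1)}$, so $p\ge p_d$.

Since $2^k>k+1$, we have $p_d>d+2$. For $d\ge7$, the inequalities $k\ge d/3-1$ and $d\ge2(k+1)$ give $p_d\ge2^{d/3}$. For $d\le6$, directly $p_d=2+4d/3\ge2^{d/3}$.

**Theorem 4(b).** Let $k$ be the largest integer with $24\cdot4^k(k+2)\le H$. Take $m=k+2$ and $J=k$, so that $q=4K$ and $d\ge6k+2$. For large $k$, Proposition 7 applies and $w_j\le q_j^{-1/2}$. Each term containing some $w_j$ in the volume bound is then at most 1, and so $6D\mathcal V\le q^{k+6}$.

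Since $H\ge72q$, the integer part in Proposition 6 is positive at $\varepsilon=1/H$. Hence $N\ge2^{n-16}H^2\ge2^n$. Finally, for large $k$,
$$n^2=4^k(k+2)^2\ge24\cdot4^{k+1}(k+3)>H.\qquad∎$$

## H Proof of Proposition 5

It suffices to estimate one value $Q^*(s_0,a_0)$ to accuracy $\xi=\varepsilon/(3H)$ at polynomial cost. Doing so on a net of radius $\xi$ gives a policy with gaps at most $3\xi$, and (F1) applies. We use an elimination argument of the kind introduced by Russo and Van Roy (2013).

Split $[0,1]$ into $R$ equal cells, and put $\eta=2H/R$ and $P=RA+1$. A *hypothesis* is a vector $y=(v,\Gamma)\in[-H,H]\times[0,2H]^{R\times A}$ with $\min_a\Gamma(c,a)=0$ for each cell $c$. Let $y^*$ consist of $Q^*(s_0,a_0)$ and the true gaps at one state of each cell, with zeros for empty cells.

Given a policy, run truncated rollouts from $(s_0,a_0)$. Let $\hat Q$ be the mean discounted return. Let $\varphi=(1,-\hat\mu)$, where $\hat\mu(c,a)$ is the empirical mean of $\sum_{t\ge1}\gamma^t\sigma(s_t)\mathbf 1[s_t\in c,a_t=a]$. Then $\|\varphi\|_2\le H$. Replacing the true gaps by those in $y^*$ changes a discounted sum by at most $H/R$. By (2) and Hoeffding's inequality, polynomially many samples therefore give, with high probability,
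$$|\hat Q-\langle\varphi,y^*\rangle|\le\eta .$$

In round $i$, consider the compact set of hypotheses that satisfy this inequality for all earlier rounds. It contains $y^*$. Let $y^+$ and $y^-$ be members with the largest and smallest first coordinates, $v^+$ and $v^-$. If $v^+-v^-\le\xi$, return $v^+$. Otherwise, collect $(\varphi_i,\hat Q_i)$ while P1 plays zeros of $\Gamma^+$ and P2 plays zeros of $\Gamma^-$.

This choice gives $\langle\varphi_i,y^+\rangle\ge v^+$ and $\langle\varphi_i,y^-\rangle\le v^-$. So $y=y^+-y^-$ satisfies
$$\langle\varphi_i,y\rangle>\xi,\qquad|\langle\varphi_j,y\rangle|\le2\eta\ \ (j<i),\qquad\|y\|_2^2\le4H^2P.$$

Let $\Sigma_i=\frac{\eta^2}{H^2P}\mathrm{Id}+\sum_{j<i}\varphi_j\varphi_j^\top$, so that $y^\top\Sigma_iy\le4\eta^2i$. For $i\le I:=\lfloor(R\xi/(4H))^2\rfloor$ this is at most $\xi^2$. The Cauchy–Schwarz inequality then gives $\varphi_i^\top\Sigma_i^{-1}\varphi_i\ge1$, and hence $\det\Sigma_{i+1}\ge2\det\Sigma_i$.

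If the procedure does not stop within $I$ rounds, comparing with the largest possible determinant gives
$$I\le P\log_2(1+IH^2R^2P).$$
The left side grows like $R^2$ and the right side like $R\log R$. The inequality fails for $R=\lceil(CAH/\xi)^3\rceil$ with $C$ a large absolute constant. So the procedure stops within polynomially many rounds, and a union bound over the rounds and the net completes the proof. ∎
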